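\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[margin=1in]{geometry}
\newcommand{\F}{\mathbb{F}_p}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\lse}{\mathrm{lse}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{From Rectangles to Groups: Classifying the Modular Polynomials that ReLU Networks Learn via Wedge Product Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networks trained with weight decay recover some arithmetic tables modulo a prime $p$ from a fraction of their entries, and fail on others. It has been conjectured that the learnable polynomials are the disguised additions and multiplications. We prove this classification for globally optimal two-layer ReLU networks, for fixed degree and large $p$. Our starting point is that the wedge product features of one-hot data are indicators of rectangles. If the polynomial has the form $Q(F(x)+G(y))$ or $Q(F(x)G(y))$, then $p^{1+\epsilon}$ samples and moderate weight decay drive the test loss to zero. For every other polynomial, the same procedure gives the correct answer vanishing probability, however many samples it sees. Weaker weight decay leaves the test loss within a constant of random guessing up to $p^{9/8-\epsilon}$ samples. One more hidden layer removes the obstruction: three-layer networks learn every polynomial of bounded degree from $p^{1+\epsilon}$ samples.
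\end{abstract}

\section{Introduction}

A standard test of feature learning asks a network to complete the table of a binary operation modulo a prime. Power et al.\ \cite{power} found that networks eventually predict the held-out entries of tables such as $a+b$ and $a^2+b^2$, and called this grokking. They also found that $a^3+ab^2+b$ was not learned, even from most of its entries. Gromov \cite{gromov} saw the same split in two-layer networks. On the basis of further experiments, Doshi et al.\ \cite{doshi} conjectured that the learnable polynomials are those that turn into an addition once the two inputs and the output are re-encoded.

In this paper we prove such a classification for two-layer ReLU networks at the global optimum of the usual weight decay objective. The main task is to show that \emph{every} polynomial outside the conjectured class is hard, for networks of unlimited width. We do this with the wedge product description of ReLU neurons due to Pilanci \cite{pilanci}. It replaces a question about all neurons by a question about rectangles in the table, which can be answered by counting points on varieties.

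\subsection{Prior work}

The theory of these tasks has concentrated on group operations. For quadratic activations, explicit solutions are given in \cite{gromov,doshi}, maximum margin networks are characterized in \cite{morwani}, and training dynamics are analyzed in \cite{he1,he2,marchetti}. Mohamadi et al.\ \cite{mohamadi} show that quadratic networks with bounded weights learn addition from $\tilde O(p^{5/3})$ samples, while equivariant kernel methods need a constant fraction of the table. Trained ReLU networks have been reverse engineered in \cite{stander,wu,swaroop}. For other polynomials the evidence is experimental \cite{power,gromov,doshi,furuta}. We know of no earlier lower bound that separates them from addition.

Convex formulations of two-layer ReLU training were developed in \cite{pilanciergen}. The work \cite{pilanci} observed that the extreme rays of the activation chambers are Hodge duals of wedge products of samples, and used them to describe optimal weights. Deeper variants appear in \cite{zeger}. We use these features for a different purpose, namely to decide which targets can be learned.

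The two polynomial families in our classification are the exceptional cases in the expansion theorem of Elekes and R\'onyai \cite{er} and in its finite field version by Tao \cite{tao}. Our Lemma \ref{lem:test} is a form of their algebraic criterion. Our Lemma \ref{lem:mix} follows Tao's method, including his spectral proof of the algebraic regularity lemma \cite{taoblog}, and the exponent $1/16$ is the one he obtained. We prove both lemmas because weight decay requires a mean square form that differs from the published statements. Bounding margins by correlations with rectangles is classical in complexity theory \cite{hajnal,ls}, and our covering bounds use Maurey's sampling method \cite{pisier}. Depth separations in sample complexity under weight decay were proved in \cite{parkinson} for constructed targets on continuous domains.

\subsection{Summary of results}

We call a polynomial \emph{group-like} if it has the form $Q(F(x)+G(y))$ or $Q(F(x)G(y))$.

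\medskip\noindent\textbf{A gap in the required norm:}\\
A group-like table can be classified with unit margin by a network whose squared norm is $O(p)$. Every other polynomial table needs squared norm $\Omega(p^{1+1/16})$. Below that scale, no network of any width improves on random guessing by more than $O(1)$ in cross-entropy (Theorem \ref{thm:norm}).

\medskip\noindent\textbf{A zero-one law for learning:}\\
With $n\ge p^{1+\epsilon}$ samples and moderate weight decay, the probability that an optimal network gives to the correct answer tends to one for group-like polynomials and to zero for all others (Theorem \ref{thm:law}). Reducing the weight decay does not rescue the other polynomials when $n\le p^{9/8-\epsilon}$, because storing the samples is then cheaper than predicting the table (Theorem \ref{thm:weak}).

\medskip\noindent\textbf{The role of depth:}\\
With one more hidden layer, every polynomial of bounded degree is learned from $p^{1+\epsilon}$ samples (Theorem \ref{thm:deep}). The original benchmark therefore separates depth two from depth three in sample complexity.

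\subsection{Notation}

We write $\F$ for the field with $p$ elements and $t_+=\max(t,0)$. Expectations over finite sets are uniform, and $\|g\|=(\E g^2)^{1/2}$ for a function $g$ on a finite set. Operator norms of kernels refer to this normalization. The unnormalized Euclidean norm is $\|\cdot\|_2$. For $z\in\reals^p$ we set $\lse(z)=\log\sum_c e^{z_c}$.

Throughout, $D\ge2$ is fixed, and $P\in\F[x,y]$ has total degree at most $D$ and involves both variables. The letter $C$ and the $O(\cdot)$ notation denote constants that depend only on $D$. The prime $p$ is sufficiently large in terms of $D$ and $\epsilon$. Terms $o(1)$ tend to zero as $p\to\infty$, uniformly in everything except $D$ and $\epsilon$.

\section{Setting and Methodology}

\subsection{Preliminaries}

The pair $(a,b)\in\F^2$ is encoded as $(e_a,e_b)\in\reals^{2p}$, and its label is $P(a,b)$. A two-layer network of width $m$ outputs the logits
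\begin{equation}\label{eq:net}
f_\theta(a,b)_c=\sum_{j=1}^m\big(u_j(a)+v_j(b)\big)_+\,w_j(c),\qquad c\in\F .
\end{equation}
Its margin at $(a,b)$ is the correct logit minus the largest incorrect one.

Let $\ell(z,y)=\lse(z)-z_y$ be the cross-entropy loss. The training set $S$ consists of $n$ independent uniform pairs with their labels, and $L_S(\theta)$ is the average loss on $S$. We study the weight decay problem
\begin{equation}\label{eq:train}
\min_\theta\ L_S(\theta)+\lambda R(\theta),\qquad
R(\theta)=\frac1p\|\theta\|_2^2=\sum_{j=1}^m\big(\|u_j\|^2+\|v_j\|^2+\|w_j\|^2\big).
\end{equation}
Minimizers exist for every $\lambda>0$. Performance is measured on a fresh uniform pair by
\[
L(\theta)=\E\,\ell\big(f_\theta(a,b),P(a,b)\big),\qquad
\acc(\theta)=\E\,e^{-\ell(f_\theta(a,b),P(a,b))}.
\]
Thus $\acc$ is the probability that an answer drawn from the softmax is correct. Random guessing has $L=\log p$. If $L=o(1)$, then $\acc=1-o(1)$, and the largest logit is correct on a $1-o(1)$ fraction of the table.

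\begin{definition}
$P$ is \emph{group-like} if $P=Q(F(x)+G(y))$ or $P=Q(F(x)G(y))$ for some univariate polynomials $Q,F,G$ over $\F$. They need not be invertible as maps.
\end{definition}

\subsection{Wedge products and duality}

Suppose the inputs span a space of dimension $r$. The Hodge dual $\star(x_1\wedge\cdots\wedge x_{r-1})$ of $r-1$ independent inputs is a nonzero vector in this span that is orthogonal to all of them. Following \cite{pilanci}, we call the ReLU neuron with this weight vector a \emph{wedge product feature}. These vectors generate the extreme rays of the chambers on which the activation pattern is constant.

A lower bound on $R$ comes from a dual certificate, that is, a linear functional of the logits that is small on every neuron. Since ReLU is linear on each chamber, such a functional is determined by its values on wedge product features. Our functional compares the correct logit with the average logit over a suitable set of labels. The same features also let us sparsify wide networks, which gives the generalization bounds.

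\section{Theoretical Results}

All proofs are in Appendix II.

\subsection{Wedge product features of a table}

\begin{theorem}\label{thm:wedge}
For the inputs $\{(e_a,e_b)\}$, every wedge product feature is a multiple of the indicator of a rectangle $\mathcal A\times\mathcal B\subseteq\F^2$. Every rectangle whose sides are nonempty proper subsets arises in this way. An arbitrary neuron decomposes into rectangles as
\begin{align}
\big(u(a)+v(b)\big)_+&=\int_{\reals}\one[u(a)>s]\,\one[v(b)>-s]\,ds\nonumber\\
&=u(a)_++v(b)_+-\sum_{\sigma=\pm1}\int_0^\infty\one[\sigma u(a)>s]\,\one[-\sigma v(b)>s]\,ds.\label{eq:cake}
\end{align}
\end{theorem}

\begin{remark}
The first line is the classical layer cake formula, which is what the decomposition into extreme rays becomes on this data. The second line involves only the tails of $u$ and $v$, and these are what weight decay controls.
\end{remark}

\subsection{The norm needed to fit a table}

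\begin{theorem}\label{thm:norm}
\textup{(i)} If $P$ is group-like, some network of width at most $C\log p$ with $R(\theta)\le C$ has margin at least $1$ on the whole table.

\textup{(ii)} If $P$ is not group-like, every network of every width satisfies
\[
L(\theta)\ \ge\ \log p-C-Cp^{-1/16}R(\theta).
\]
\end{theorem}

\begin{remark}
Multiplying the logits of a unit margin network by $\log p$ makes its loss at most $\log 2$. Hence in case (ii), unit margin on the whole table requires $R(\theta)\ge p^{1/16}/C$. No family of bounded degree has an intermediate cost, such as a power of $\log p$.
\end{remark}

\subsection{Learning from samples}

\begin{theorem}[Zero-one law]\label{thm:law}
For every $\epsilon\in(0,1)$ there is $\kappa=\kappa(D,\epsilon)>0$ with the following property. Let
\[
n\ge p^{1+\epsilon},\qquad p^{-\kappa}\le\lambda\le(\log p)^{-6},\qquad m\ge C\log p .
\]
With probability $1-o(1)$, every global minimizer $\theta$ of \eqref{eq:train} satisfies
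\begin{itemize}
\item[\textup{(i)}] $L(\theta)=o(1)$ and $\acc(\theta)=1-o(1)$, if $P$ is group-like;
\item[\textup{(ii)}] $L(\theta)\ge\log p-C$ and $\acc(\theta)=o(1)$, otherwise.
\end{itemize}
\end{theorem}

There is no upper limit on the width or on the number of samples. In case (ii), weight decay of this strength also prevents the network from fitting the training set. The next result covers weaker weight decay.

\begin{theorem}\label{thm:weak}
Suppose that $P$ is not group-like.

\textup{(i)} If $\lambda\ge p^{-1/16}\log p$, then for every training set and every width, every local minimizer of \eqref{eq:train} has $L(\theta)\ge\log p-C$.

\textup{(ii)} Let $\epsilon\in(0,1/8)$, $n\le p^{9/8-\epsilon}$, $m\ge p$ and $\lambda\ge\exp(-p^{\epsilon/4})$. With probability $1-o(1)$, every global minimizer of \eqref{eq:train} satisfies
\[
L_S(\theta)\le\lambda p^{1/16}\qquad\text{and}\qquad L(\theta)\ge\log p-C .
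\]
\end{theorem}

\begin{remark}
For small $\lambda$, part (ii) describes memorization: the training loss is nearly zero, while the test loss is nearly that of guessing. Together, Theorems \ref{thm:law} and \ref{thm:weak} give the classification. Let the weight decay of a wide network be tuned over the whole range $\lambda\ge\exp(-p^{o(1)})$. Then the test loss can be made to vanish with $p^{1+o(1)}$ samples if and only if $P$ is group-like.
\end{remark}

\subsection{Three-layer networks}

Write $u(a),v(b),w(c)\in\reals^m$ for the vectors of weights attached to $a$, $b$ and $c$. A three-layer network has an additional matrix $W\in\reals^{m\times m}$, and we set
\[
f_\theta(a,b)_c=w(c)^T\big(W(u(a)+v(b))_+\big)_+,\qquad
R(\theta)=\|W\|_F^2+\tfrac1p\|(u,v,w)\|_2^2 .
\]
This is ordinary weight decay in other units. Multiplying $u,v,w$ by $p^{-1/6}$ and $W$ by $p^{1/3}$ preserves $f_\theta$, and $R$ equals $p^{-2/3}$ times the squared norm of the new parameters.

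\begin{theorem}\label{thm:deep}
Let $n$ and $\lambda$ be as in Theorem \ref{thm:law}, and let $m\ge C\log^2p$. For every $P$, with probability $1-o(1)$, every three-layer global minimizer of $L_S+\lambda R$ has $L(\theta)=o(1)$.
\end{theorem}

\section{Benchmark Operations}

Whether a polynomial is group-like can be checked by differentiating it.

\begin{lemma}\label{lem:test}
Let $p>D^2$. Then $P$ is group-like if and only if $P_x/P_y$ is a rational function of $x$ times a rational function of $y$.
\end{lemma}

The table applies this test to operations of the kind used in \cite{power,gromov,doshi}.

\begin{center}
\begin{tabular}{lll}
\hline
$P$ & $P_x/P_y$ & group-like\\
\hline
$x^2+y^2$ & $x/y$ & yes\\
$(4x+y^2)^3$ & $2/y$ & yes\\
$xy+x+y$ & $(y+1)/(x+1)$ & yes\\
$x^2+xy+y^2$ & $(2x+y)/(x+2y)$ & no\\
$x^2+xy+y^2+x$ & $(2x+y+1)/(x+2y)$ & no\\
$x^3+xy$ & $(3x^2+y)/x$ & no\\
$x^3+xy^2+y$ & $(3x^2+y^2)/(2xy+1)$ & no\\
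\hline
\end{tabular}
\end{center}

In each of the last four rows, an irreducible polynomial involving both variables divides exactly one of the numerator and the denominator. For $x^3+xy$, Appendix I improves the exponent $9/8$ in Theorem \ref{thm:weak} to $3/2$.

\section{Discussion}

A two-layer ReLU network of moderate norm sees a table only through the distribution of labels on rectangles. For a polynomial, these distributions carry more than a bounded amount of usable information exactly when there is an underlying group. Three limitations of our results should be stated.

\medskip\noindent\textbf{Many samples and weak weight decay:}
For polynomials that are not group-like, we do not cover the regime in which both $\lambda$ is below about $p^{-1/16}$ and $n$ is above $p^{9/8}$. This includes memorization of a constant fraction of the table. The proof of Theorem \ref{thm:weak} would extend to $n\le p^{2-\epsilon}$ if Lemma \ref{lem:mix} held with exponent $1/2-o(1)$. We do not know whether it does.

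\medskip\noindent\textbf{The measure of failure:}
Our negative results concern the test loss and the softmax probability. They do not bound how often the largest logit is correct.

\medskip\noindent\textbf{Optimization:}
The positive results concern global minimizers as $p\to\infty$. The conjecture in \cite{doshi} arose from gradient training of quadratic networks at small $p$, and we do not prove that gradient methods find our minimizers. Whether they can find the networks of Theorem \ref{thm:deep} is an open question.

\section{Appendix I - Additional Theoretical Results}

\subsection{Mixing of labels on rectangles}

For a partition of $\F$ into cells, let $\Pi$ be the operator that averages a function over each cell.

\begin{lemma}\label{lem:mix}
If $P$ is not group-like, there is a partition of $\F$ into at most $C$ cells such that, with $\delta=Cp^{-1/16}$,
\begin{equation}\label{eq:mix}
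\big|\E_{a,b}\,\phi(a)\psi(b)\,w(P(a,b))\big|\le\delta\,\|\phi\|\,\|\psi\|\,\|w\|
\end{equation}
for all real functions $\phi,\psi,w$ with $\Pi w=0$.
\end{lemma}

\begin{remark}
The partition cannot be omitted. For $P=xy(x+y)^2$, the quadratic character of a nonzero label is the product of those of $x$ and $y$, so one bit of the label is predictable.
\end{remark}

\subsection{A sharper bound for one benchmark}

\begin{theorem}\label{thm:affine}
For $P=x^3+xy$, inequality \eqref{eq:mix} holds with the cells $\{0\}$ and $\F\setminus\{0\}$ and with $\delta=(5/p)^{1/4}$. For this polynomial, Theorems \ref{thm:norm}(ii) and \ref{thm:weak} hold with $1/16$ replaced by $1/4$ and $9/8$ replaced by $3/2$.
\end{theorem}

\section{Appendix II - Mathematical Proofs}

We call the $p$ rows, $p$ columns and $p$ labels \emph{tokens}. Each sample contains three tokens. The \emph{embedding} of a token is the vector $u(a)$, $v(b)$ or $w(c)$ in $\reals^m$.

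At most $D$ rows and $D$ columns of the table are constant. These rows and columns, together with their labels, are the \emph{exceptional} tokens, and there are at most $4D$ of them. Any other row or column contains each label at most $D$ times. By the Schwartz--Zippel lemma, each token occurs in a random sample with probability at most $D/p$.

We use the following Chernoff bound for a binomial variable $X$ and $t\ge 0$:
\begin{equation}\label{eq:chernoff}
\Pr[X\ge2\E X+t]\le e^{-t}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:wedge}}

Regard $(e_a,e_b)$ as an edge of the complete bipartite graph on rows and columns. A set of inputs is independent exactly when it is a forest, so the rank is $2p-1$. A set of $2p-2$ independent inputs is a spanning forest with two trees $T_1,T_2$, one of which may be a single vertex.

A vector $(u,v)$ orthogonal to these edges has $u=\alpha_i$ on the rows of $T_i$ and $v=-\alpha_i$ on its columns. If it is nonzero and lies in the span of the inputs, then $\alpha_1\ne\alpha_2$. Say $\alpha_1>\alpha_2$. Then $(u(a)+v(b))_+$ equals $\alpha_1-\alpha_2$ when $a\in T_1$ and $b\in T_2$, and vanishes otherwise. To obtain a given $\mathcal A\times\mathcal B$, take spanning trees of $\mathcal A\times\mathcal B^c$ and $\mathcal A^c\times\mathcal B$, and order the edges to get the right sign.

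The first integral is the length of the interval $(-v(b),u(a))$. Identity \eqref{eq:cake} says that $(u+v)_+=u_++v_+-\min(u_+,(-v)_+)-\min((-u)_+,v_+)$, which holds for each of the four sign patterns. \qed

\subsection{Proof of Lemma \ref{lem:test}}

For the two group-like forms, $P_x/P_y$ equals $F'/G'$ or $(F'/F)/(G'/G)$.

Conversely, suppose that $\partial_1P=\partial_2P$, where $\partial_1=A(x)\,d/dx$ and $\partial_2=B(y)\,d/dy$ for nonzero rational functions $A,B$. We will use that a rational function with zero derivative is constant if its numerator and denominator have degree less than $p$.

Write $P=\sum_iF_i(x)G_i(y)$ with the $F_i$ independent and the $G_i$ independent, and let $V$ be the span of the $F_i$. Apply to the identity $\sum_i(\partial_1F_i)G_i=\sum_iF_i\,\partial_2G_i$ linear functionals on $\F(y)$ that are dual to the $G_i$. This shows $\partial_1V\subseteq V$. For nonconstant $H\in V$,
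\[
\deg\partial_1H=\deg H-1+\deg A,
\]
where $\deg A$ is the degree of the numerator minus that of the denominator. Hence $\deg A\le1$, and likewise $\deg B\le1$.

\emph{Case 1: $\deg A=1$ or $\deg B=1$.} By symmetry assume $\deg A=1$, and let $\gamma$ be the leading coefficient of $A$. In a basis of $V$ with distinct degrees $e$, the map $\partial_1$ is triangular with distinct diagonal entries $\gamma e$. So $V$ has a basis of eigenvectors $U_e$ of degree $e$. Write $P=\sum_eU_e(x)H_e(y)$. Then $H_e\ne0$ and $\partial_2H_e=\gamma eH_e$. In particular, the term with $e=0$, if present, is constant.

For $e,e'>0$, the ratios $U_e^{e'}/U_{e'}^{e}$ and $H_e^{e'}/H_{e'}^{e}$ have zero derivative and involve degrees at most $D^2$, so they are constant. Let $g=\sum_{e>0}n_ee$ be the greatest common divisor of the positive degrees, with integers $n_e$. Put $F=\prod_{e>0}U_e^{n_e}$ and $G=\prod_{e>0}H_e^{n_e}$. Then $F^e$ is a constant multiple of $U_e^g$. By unique factorization, $F$ is a polynomial and $U_e$ is a constant multiple of $F^{e/g}$. The same holds for $G$ and $H_e$. Thus $P=Q(FG)$.

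\emph{Case 2: $\deg A\le0$ and $\deg B\le0$.} Now $\partial_1$ lowers degrees on $V$. A nonconstant $F\in V$ of least degree can be scaled so that $\partial_1F=1$. We claim that $V\subseteq\F[F]$, and argue by induction on the degree. Let $H\in V$ be nonconstant. Then $\partial_1H=q(F)$ with $\deg q<D$. If $\tilde q$ is the antiderivative of $q$ of degree $\deg q+1$, then $H-\tilde q(F)$ has zero derivative and degree at most $D^2$, so it is constant.

The same argument gives $G$ with $\partial_2G=1$. Hence $P=T(F,G)$ for a polynomial $T(s,t)$ of degree at most $D$ in each variable. The equation $\partial_1P=\partial_2P$ becomes $T_s=T_t$. Since $p>2D$, it follows that $T=Q(s+t)$. \qed

\subsection{Proof of Lemma \ref{lem:mix}}

We use the Lang--Weil estimate \cite{lw} in the following standard form. Let an affine algebraic set of dimension at most $k$ be defined over $\F$ by a bounded number of polynomials of bounded degree in a bounded number of variables. Then it has $(\nu+O(p^{-1/2}))p^k$ points over $\F$, where $\nu$ is an integer, namely the number of its geometrically irreducible $k$-dimensional components defined over $\F$.

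\emph{Step 1: a map with bounded fibers.} Let
\[
\Phi(a,a',b,b')=\big(P(a,b),P(a,b'),P(a',b),P(a',b')\big).
\]
Its Jacobian determinant is
\[
J=P_y(a,b)P_x(a,b')P_x(a',b)P_y(a',b')-P_x(a,b)P_y(a,b')P_y(a',b)P_x(a',b').
\]
If $J$ were the zero polynomial, fixing a point $(a',b')$ at which $P_xP_y\ne0$ would factor $P_x/P_y$ as in Lemma \ref{lem:test}. So $J\neq0$.

Let $\mathcal U=\{J\ne0\}$, which becomes an affine algebraic set when we add the coordinate $1/J$. Points of $\mathcal U$ are isolated in their $\Phi$-fibers. By B\'ezout's theorem, each fiber contains at most $D^4$ of them over the algebraic closure. For $c\in\F$ and $z\in\F^3$, let $\Omega(c,z)\le D^4$ be the number of $\F$-points of $\mathcal U$ with image $(c,z)$.

\emph{Step 2: the partition.} Let $\Gamma(c,c')=\E_z\Omega(c,z)\Omega(c',z)$, with rows $\Gamma_c$. The number $p^3\Gamma(c,c')$ counts the points of an algebraic subset of $\mathcal U^2$. This subset maps to the three coordinates $z$ with finite fibers, so its dimension is at most $3$. By Lang--Weil, $\Gamma=Z+O(p^{-1/2})$ entrywise, for a symmetric integer matrix $Z$.

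Similarly, $p^7\,\E_{c''}\Gamma(c,c'')\Gamma(c',c'')$ counts the points of a subset of $\mathcal U^4$ that maps with finite fibers to seven coordinates $(c'',z,z')$. So all inner products of rows are within $O(p^{-1/2})$ of integers. Therefore $\|\Gamma_c-\Gamma_{c'}\|^2$ is either $O(p^{-1/2})$ or at least $1/2$. By the triangle inequality, the first alternative is an equivalence relation.

The number of classes is at most $C$. Indeed, $\Gamma_c$ is the image of $\Omega(c,\cdot)$, which has norm at most $D^4$, under the operator with kernel $\Omega$. That operator has Hilbert--Schmidt norm at most $D^4$, so at most $64D^{16}$ of its singular values exceed $1/(8D^4)$. Hence every $\Gamma_c$ is within $1/8$ of a ball of radius $D^8$ in a fixed subspace of dimension at most $64D^{16}$. Rows from different classes are at distance at least $1/\sqrt2$, and a volume bound gives the claim.

Refine the classes by making each exceptional label a singleton. This is our partition.

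\emph{Step 3: a spectral bound.} If $c,c'$ lie in one cell, then $\|Z_c-Z_{c'}\|^2=O(p^{-1/2})$. Since the entries are integers, $\E|Z_c-Z_{c'}|=O(p^{-1/2})$ as well. So every row of $(I-\Pi)Z$ has mean absolute value $O(p^{-1/2})$. Multiplying on the right by $I-\Pi$ at most doubles this value and gives a symmetric kernel. By the Schur test, that kernel has operator norm $O(p^{-1/2})$. Consequently, if $\Pi w=0$,
\begin{equation}\label{eq:gap}
\E_z\big(\E_c\,\Omega(c,z)w(c)\big)^2=\E_{c,c'}\,w(c)\Gamma(c,c')w(c')\le Cp^{-1/2}\|w\|^2 .
\end{equation}

\emph{Step 4: conclusion.} We must bound the operator norm of the kernel $w(P(a,b))$ when $\|w\|=1$ and $\Pi w=0$. Write $w=w'+w''$, where
\[
w'=(I-\Pi)\big(w\,\one[|w|\le p^{1/16}]\big),\qquad w''=(I-\Pi)\big(w\,\one[|w|>p^{1/16}]\big).
\]

We have $\E|w''|\le2p^{-1/16}$, and $w''$ vanishes on exceptional labels. So every row and column of $w''\circ P$ has mean absolute value at most $2Dp^{-1/16}$. By the Schur test, this also bounds its operator norm.

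The fourth power of the operator norm of $w'\circ P$ is at most the sum of the fourth powers of its singular values, which equals
\begin{equation}\label{eq:box}
\E_{a,a',b,b'}\ w'(P(a,b))\,w'(P(a,b'))\,w'(P(a',b))\,w'(P(a',b')).
\end{equation}
The points with $J=0$ form a fraction at most $4D/p$, and $|w'|\le2p^{1/16}$, so they contribute $O(p^{-3/4})$. The other points contribute
\[
\E_{c,z}\,\Omega(c,z)\,w'(c)\,w'(z_1)w'(z_2)w'(z_3).
\]
Since $\|w'\|\le1$, this is $O(p^{-1/4})$ by Cauchy--Schwarz and \eqref{eq:gap}. Taking fourth roots completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:norm}}

\begin{lemma}\label{lem:build}
Let $\phi,\psi,\omega:\F\to[-1,1]$ be jointly distributed random functions, and let $\beta\ge1$. Some two-layer network with at most $C\beta^2\log p$ neurons and $R\le6\beta$ satisfies
\[
\big|f(a,b)_c-\beta\,\E[\phi(a)\psi(b)\omega(c)]\big|\le\tfrac18\qquad\text{for all }a,b,c .
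\]
\end{lemma}

\begin{proof}
Replace $\psi$ by $\mathrm{sign}(\psi-t)$, with $t$ independent and uniform on $[-1,1]$. This preserves the expectation, so we may assume $\psi=\pm1$. By Hoeffding's inequality and a union bound, some average of $k=O(\beta^2\log p)$ realizations of $\beta\phi\psi\omega$ has the required accuracy. Each realization is computed by four neurons, because
\[
2\phi\psi=(\phi+\psi)_++(-\phi-\psi)_+-(\phi-\psi)_+-(\psi-\phi)_+ .
\]
Scale the input and output weights of each neuron by $\sqrt{\beta/(2k)}$. Then $R\le4k\cdot3\beta/(2k)$.
\end{proof}

\emph{Part (i).} If $P=Q(F(x)+G(y))$, average over the additive characters $\chi$ of $\F$:
\[
\one[P(a,b)=c]=\E_\chi\ \chi(F(a))\,\chi(G(b))\sum_{t:\,Q(t)=c}\overline{\chi(t)} .
\]
If $P=Q(F(x)G(y))$, use multiplicative characters, all extended by $\chi(0)=0$, and add the term
\[
\big(1-\one[F(a)\ne0]\,\one[G(b)\ne0]\big)\,\one[c=Q(0)].
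\]
The sum over $t$ has at most $D$ terms. Taking real parts gives at most six real products of a function of $a$, a function of $b$ and a function of $c$, bounded by $1$, $1$ and $D$. Choose one of them at random and apply Lemma \ref{lem:build} with $\beta=6D$. The resulting margin is at least $3/4$, and we rescale.

\emph{Part (ii).} Take the partition from Lemma \ref{lem:mix}, and let $\Pi w=0$. Apply \eqref{eq:mix} to each term of \eqref{eq:cake}:
\begin{align*}
\big|\E\,(u(a)+v(b))_+w(P(a,b))\big|
&\le\delta\|w\|\Big(\|u\|+\|v\|+\sum_{\sigma=\pm1}\int_0^\infty\!\sqrt{\Pr[\sigma u>s]\Pr[-\sigma v>s]}\,ds\Big)\\
&\le\tfrac32\,\delta\,\|w\|\,(\|u\|+\|v\|).
\end{align*}
The last step holds because the integrals sum to at most $\frac12(\E|u|+\E|v|)$.

Write $y=P(a,b)$ and $f=f_\theta(a,b)$. Applying this bound to $(I-\Pi)w_j$ and summing over $j$ gives the dual certificate
\begin{equation}\label{eq:cert}
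\big|\E\,(f-\Pi f)_y\big|\le\tfrac32\,\delta R(\theta).
\end{equation}

Let $\mathcal I(y)$ be the cell containing $y$. Each label has probability at most $D/p$, so
\begin{equation}\label{eq:cell}
\E\,|\mathcal I(y)|^{-1}\le C/p .
\end{equation}
By Jensen's inequality, $\E\log|\mathcal I(y)|\ge\log p-C$ and $\lse(f)\ge\log|\mathcal I(y)|+(\Pi f)_y$. Subtract $f_y$, take expectations and use \eqref{eq:cert}. \qed

\subsection{Proof of Theorem \ref{thm:weak}}

We first record a comparison that holds at both depths. Let $\lambda\le1$, and suppose that a network $\theta_0$ of width at most $m$ has margin at least $1/2$ on $S$. Multiplying its logits by $2\log(p/\lambda)$ makes its training loss at most $\lambda$, and multiplies $R$ by at most the same factor. So every global minimizer satisfies
\begin{equation}\label{eq:compare}
L_S(\theta)+\lambda R(\theta)\le\lambda\big(1+2R(\theta_0)\log(p/\lambda)\big).
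\end{equation}

\emph{Part (i).} The objective at $\sqrt s\,\theta$ is smooth in $s$, and its derivative vanishes at $s=1$. Let $q$ be the softmax of $f$, and let $\E_S$ denote the average over $S$. Then
\[
\lambda R(\theta)=\E_S\big[f_y-q^Tf\big]\le\E_S\big[\lse(f)-q^Tf\big]\le\log p,
\]
because $\lse(f)-q^Tf$ is the entropy of $q$. Thus $R(\theta)\le p^{1/16}$, and Theorem \ref{thm:norm}(ii) applies.

\emph{Part (ii).} If $\lambda>1$, the claim follows from part (i) and $L_S(\theta)\le\log p$. Let $\lambda\le1$. We construct a network that stores the training set.

Let $S_a$ be the set of $b$ such that $(a,b)$ occurs in $S$. By \eqref{eq:chernoff}, with probability $1-o(1)$ every $|S_a|$ is at most $\Delta=3p^{1/8-\epsilon}$. Let the values $\psi(b)$ and $\omega(c)$ be independent random signs, and set
\[
\phi_0(a)=\sum_{b\in S_a}\psi(b)\,\omega(P(a,b)).
\]
Then $\E[\phi_0(a)\psi(b)\omega(c)]=\one[b\in S_a]\,\one[c=P(a,b)]$.

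Given $\omega$, the value $\phi_0(a)$ is a sum of at most $\Delta$ independent signs. Clip it to $[-\beta,\beta]$, where $\beta=2\sqrt{\Delta\log p}$. This changes the expectation by at most $p\cdot2e^{-\beta^2/(2\Delta)}=2/p$. Lemma \ref{lem:build} now gives a network $\theta_0$ of width $O(\Delta\log^2p)\le p$, with $R(\theta_0)\le6\beta$ and margin at least $1/2$ on $S$.

Since $\log(p/\lambda)\le2p^{\epsilon/4}$, inequality \eqref{eq:compare} gives
\[
L_S(\theta)+\lambda R(\theta)\le C\lambda\,p^{1/16-\epsilon/4}\sqrt{\log p}\le\lambda p^{1/16}.
\]
This bounds both $L_S(\theta)$ and $R(\theta)$, and Theorem \ref{thm:norm}(ii) applies. \qed

\subsection{Generalization of global minimizers}

The results of this subsection hold for every $P$, at both depths and at every width. Fix $\epsilon\in(0,1)$ and put
\[
K=\lceil2/\epsilon\rceil+4D+2,\qquad\kappa=\frac{\epsilon}{300K},\qquad M=p^{3\kappa K}=p^{\epsilon/100}.
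\]
Let $\Theta_M$ be the set of networks in which every embedding has Euclidean norm at most $M$ and, at depth three, $\|W\|_F\le M$.

Weight decay bounds the embeddings only on average. The next lemma bounds each of them, by a truncation argument in the style of De Giorgi iteration.

\begin{lemma}\label{lem:flat}
If $n\ge p^{1+\epsilon}$ and $\lambda\ge p^{-\kappa}$, then with probability $1-o(1)$ every global minimizer lies in $\Theta_M$.
\end{lemma}

\begin{proof}
For disjoint sets of tokens $H,H'$, let $e(H,H')$ be the number of samples that meet both. If $H'$ contains no exceptional token, its mean is at most $Dn|H||H'|/p^2$. Apply \eqref{eq:chernoff} with $t=3(|H|+|H'|)\log(3p)$ and take a union bound. With probability $1-o(1)$, all such pairs satisfy
\begin{equation}\label{eq:expand}
e(H,H')\le C\,n|H||H'|/p^2+C\,(|H|+|H'|)\log p .
\end{equation}
In the same way, every token lies in at most $Cn/p$ samples. Assume both properties.

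Let $\theta$ be a global minimizer, and let $\varrho_\tau$ be the norm of the embedding of the token $\tau$. Comparison with the zero network gives $R(\theta)\le(\log p)/\lambda\le p^{2\kappa}$. Thus $\sum_\tau\varrho_\tau^2\le p^{1+2\kappa}$ and $\|W\|_F\le p^\kappa$. At both depths,
\begin{equation}\label{eq:logit}
|f(a,b)_c|\le p^{\kappa}(\varrho_a+\varrho_b)\varrho_c .
\end{equation}
Moreover $\sum_cw(c)=0$, since otherwise subtracting the mean would reduce $R$ without changing the loss. Hence $\sum_ce^{f(a,b)_c}\ge p$ for all $a,b$.

Let $t_i=p^{3\kappa i}$, and suppose that some $\varrho_\tau$ exceeds $t_K=M$. Choose $1\le i<K$, put $s=t_i$ and $t=t_{i+1}$, and define
\[
H=\{\tau:\varrho_\tau>t\},\qquad H'=\{\tau:s<\varrho_\tau\le t\}.
\]
Then $H\neq\emptyset$. Assume that $H'$ contains no exceptional token.

Set the embeddings of all tokens in $H$ to zero. This reduces $R$ by at least $|H|t^2/p$. The training loss changes as follows.
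\begin{itemize}
\item On a sample that avoids $H$, at most $|H|$ incorrect logits are replaced by zero. Its loss increases by at most $|H|/p$.
\item At most $C|H|n/p$ samples meet $H$. Apply \eqref{eq:logit} to the modified network. The new loss of such a sample is at most $\log p+4p^\kappa ts$ if it avoids $H'$, and at most $\log p+4p^\kappa t^2$ otherwise.
\end{itemize}
Since $\theta$ is optimal,
\[
\frac{\lambda|H|t^2}{p}\le\frac{C|H|}{p}\big(\log p+p^\kappa ts\big)+\frac{4p^\kappa t^2\,e(H,H')}{n}.
\]
Divide by $p^\kappa t^2|H|/p$ and use \eqref{eq:expand}:
\[
p^{-2\kappa}\le C\Big(\frac{\log p}{t^2}+\frac st+\frac{|H'|}{p}+\frac{\log p}{p^{\epsilon}}\cdot\frac{|H|+|H'|}{|H|}\Big).
\]
We have $t\ge p^{6\kappa}$, $s/t=p^{-3\kappa}$ and $|H'|/p\le p^{2\kappa}/s^2\le p^{-4\kappa}$. So the first three terms are $o(p^{-2\kappa})$, and therefore $|H|+|H'|\ge p^{\epsilon/2}|H|$.

The assumption on $H'$ fails for at most $4D$ values of $i$. So, as the threshold falls from $t_K$ to $t_1$, the number of tokens above it is multiplied by at least $p^{\epsilon/2}$ on at least $\lceil2/\epsilon\rceil+1$ occasions. This produces $p^{1+\epsilon/2}>3p$ tokens, a contradiction.
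\end{proof}

\begin{lemma}\label{lem:cover}
For $0<\zeta<1$, the logit arrays of networks in $\Theta_M$ have a $\zeta$-cover in the maximum norm of logarithmic size at most $CpM^{8}\zeta^{-4}\log^2p$ at depth two, and at most $CpM^{40}\zeta^{-12}\log^3p$ at depth three.
\end{lemma}

\begin{proof}
\emph{Depth two.} In \eqref{eq:cake}, write $u_+=\int_0^\infty\one[u>s]\,ds$, and similarly for $v_+$. Multiply by
\[
w=\int_0^\infty\big(\one[w>t]-\one[-w>t]\big)\,dt .
\]
Each neuron becomes a sum of eight signed integrals, over $s,t>0$, of indicators of boxes in $\F^3$. The label side of a box is a set $\{\pm w_j>t\}$. Each input side is a set $\{\pm u_j>s\}$ or $\{\pm v_j>s\}$, except that one of the two may be unrestricted. We say that a box \emph{lists} the tokens in its restricted sides. Discard boxes whose label side is empty.

Let $\eta=\zeta/(24M^2)$, and keep only the region $\eta\le s/t\le1/\eta$. At a given $(a,b,c)$, each integral loses area at most $\frac\eta2(u_j(a)^2+v_j(b)^2+w_j(c)^2)$. The total error is at most $12\eta M^2=\zeta/2$. In each integral, the remaining boxes that list a row $a$ have area at most $u_j(a)^2/(2\eta)$, and likewise for columns and labels. So the boxes that list any given token have total measure at most $\mu=4M^2/\eta$.

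Sample boxes from a Poisson process whose intensity is $N=64\mu\zeta^{-2}\log p$ times this measure. Add their signed indicators and divide by $N$. At each triple, the sum is a difference of independent Poisson variables with total mean at most $N\mu$. The sampling error therefore exceeds $\zeta/2$ with probability at most $2\exp(-N\zeta^2/(16\mu))=2p^{-4}$. By Markov's inequality, the sampled lists have total length at most $6p\mu N$ with probability at least $1/2$.

So some outcome has error at most $\zeta$ at all $p^3$ triples and is described by a string of length $O(p\mu N)$ over an alphabet of size $O(p)$. Counting such strings gives the first bound.

\emph{Depth three.} Let $\pi_l$ be the norm of the $l$-th row of $W$, and omit zero rows. Then
\[
f(a,b)_c=\sum_l\pi_l^2\,\omega_l(c)\,g_l(a,b)_+,\qquad\omega_l=w_l/\pi_l,
\]
where each $g_l$ is one logit of a two-layer network in $\Theta_M$, and $|g_l|\le2M$. We make four approximations, each with error at most $\zeta/4$.

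First, set $\omega_l(c)$ to zero whenever its absolute value exceeds $8M^3/\zeta$. The error bound holds because $\sum_l\pi_l^2\omega_l(c)^2\le M^2$.

Second, sample $l$ with probability proportional to $\pi_l^2$. By Hoeffding's inequality, the sum can be replaced by an average of $k=O(M^{12}\zeta^{-4}\log p)$ terms $\omega'(c)g(a,b)_+$ with $|\omega'|\le8M^5/\zeta$.

Third, round the $pk$ values $\omega'(c)$ toward zero to multiples of $\zeta/(8M)$.

Fourth, replace each $g$ using the depth two cover at precision $\zeta^2/(32M^5)$. This last step dominates the count, and contributes $k\cdot CpM^{28}\zeta^{-8}\log^2p$ to the logarithmic size.
\end{proof}

The loss is $2$-Lipschitz in the maximum norm, and on $\Theta_M$ it is at most $\log p+4M^3$. Take $\zeta=1/M$ and apply Hoeffding's inequality to the cover. If $n\ge p^{1+\epsilon}$, then with probability $1-o(1)$,
\begin{equation}\label{eq:uniform}
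\sup_{\theta\in\Theta_M}|L(\theta)-L_S(\theta)|\le\frac4M+CM^3\sqrt{\frac{pM^{52}\log^3p}{n}}=o(1).
\end{equation}

\subsection{Proof of Theorem \ref{thm:law}}

Assume \eqref{eq:uniform} and the conclusion of Lemma \ref{lem:flat}, and let $\theta$ be a global minimizer.

\emph{Part (i).} By Theorem \ref{thm:norm}(i) and \eqref{eq:compare}, $L_S(\theta)\le C\lambda\log p=o(1)$. Hence $L(\theta)=o(1)$, and $\acc(\theta)\ge e^{-L(\theta)}=1-o(1)$.

\emph{Part (ii).} We have $R(\theta)\le p^{2\kappa}=o(p^{1/16})$, so the loss bound follows from Theorem \ref{thm:norm}(ii).

For the second claim, let $\bar\theta$ be obtained by replacing each $w_j$ with $\Pi w_j$. Its logits are $\Pi f$. Averaging does not increase norms, so $\bar\theta\in\Theta_M$ and $R(\bar\theta)\le R(\theta)$. Optimality gives $L_S(\theta)\le L_S(\bar\theta)$, and hence $L(\theta)\le L(\bar\theta)+o(1)$. Together with \eqref{eq:cert}, this yields
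\[
\E\big[\lse(f)-\lse(\Pi f)\big]\le o(1).
\]
Let $q$ and $\bar q$ be the softmax distributions of $f$ and $\Pi f$. Since $\bar q$ is constant on cells, $\bar q^T(f-\Pi f)=0$. Therefore
\[
\mathrm{KL}(\bar q\,\|\,q)=\lse(f)-\lse(\Pi f).
\]
By Pinsker's inequality, $\E|q_y-\bar q_y|=o(1)$. Finally, $\bar q_y\le|\mathcal I(y)|^{-1}$, so \eqref{eq:cell} gives $\acc(\theta)=\E q_y=o(1)$. \qed

\subsection{Proof of Theorem \ref{thm:deep}}

It suffices to construct a network of width $O(\log^2p)$ with $R=O(\log^4p)$ and margin at least $1/2$ on the whole table. Indeed, \eqref{eq:compare} then gives $L_S(\theta)\le C\lambda\log^5p=o(1)$, and Lemma \ref{lem:flat} and \eqref{eq:uniform} give $L(\theta)=o(1)$. The construction expands one factor in binary and applies a periodic function, as in small-depth threshold circuits for arithmetic \cite{siu}.

Write $P=\sum_{d=0}^Dx^dG_d(y)$, and identify $\F$ with $\{0,\dots,p-1\}$. Let $B_{d,i}(a)$ be the $i$-th binary digit of $a^d\bmod p$. There are $r=O(\log p)$ pairs $(d,i)$. For $\xi\in\F$, put
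\[
z_\xi(a,b)=\sum_{d,i}B_{d,i}(a)\,\big\{2^i\xi\,G_d(b)/p\big\}\in[0,r],
\]
where the braces denote the fractional part. Then $z_\xi(a,b)\equiv\xi P(a,b)/p\pmod1$. Each summand is one first-layer neuron, because $Bt=(B-1+t)_+$ for $B\in\{0,1\}$ and $t\in[0,1]$. One more neuron supplies the constant $1$.

By Hoeffding's inequality, there are $\xi_1,\dots,\xi_k$ with $k=O(\log p)$ such that
\[
\frac1k\sum_{l=1}^k\cos(2\pi\xi_lt/p)\le\frac14\qquad\text{for all }t\ne0 .
\]
Let the second layer contain a constant unit and the units $(z_{\xi_l}-i/32)_+$ for $1\le l\le k$ and $0\le i<32r$. By linear interpolation, combinations of these units with bounded coefficients approximate $\cos2\pi z_{\xi_l}$ and $\sin2\pi z_{\xi_l}$ within $1/100$. Multiply these by $\cos(2\pi\xi_lc/p)$ and $\sin(2\pi\xi_lc/p)$, add them, and average over $l$. The resulting logits satisfy
\[
\Big|f(a,b)_c-\frac1k\sum_{l=1}^k\cos\big(2\pi\xi_l(P(a,b)-c)/p\big)\Big|\le\frac1{50}.
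\]
So the margin is at least $1/2$.

Both hidden layers have $O(\log^2p)$ units. All entries of $u,v,w$ are $O(1)$, and each row of $W$ has squared norm $O(r^2)$. Hence $R=O(\log^4p)$. \qed

\subsection{Proof of Theorem \ref{thm:affine}}

Let $g_a(b)=ab+a^3$, and let $w$ satisfy $w(0)=0$, $\E w=0$ and $\|w\|=1$. As in \eqref{eq:box}, the fourth power of the operator norm of $w\circ P$ is at most
\[
\E_{a,a'}\langle w\circ g_a,\,w\circ g_{a'}\rangle^2,
\]
where the inner product is normalized.

Terms with $aa'=0$ vanish. For the other terms, the inner product equals $\langle w\circ g,w\rangle$, where
\[
g(t)=g_a\big(g_{a'}^{-1}(t)\big)=rt+(r^3-r)a'^3,\qquad r=a/a'.
\]
Fewer than $2p$ pairs have $r=\pm1$, and each of their terms is at most $1$. Among the remaining pairs, each affine map $g$ occurs at most three times.

The affine group has order $p(p-1)$ and is $2$-transitive, so it acts irreducibly on the $(p-1)$-dimensional space of complex functions with mean zero. Schur orthogonality gives $\sum_g\langle w\circ g,w\rangle^2=p$. The expectation is therefore at most $5/p$, which proves \eqref{eq:mix} with $\delta=(5/p)^{1/4}$.

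The proofs of Theorems \ref{thm:norm}(ii) and \ref{thm:weak} now apply with this $\delta$ and with $\Delta=3p^{1/2-\epsilon}$. \qed

\end{document}
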